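# Power-of-Two Lot Sizing with m Resource Constraints: Exact Bounds via Randomized Rounding

Claude

*Autonomous unpublished manuscript*

We consider multistage lot sizing with constant demand, submodular ordering cost, a variable base period, and $m$ linear constraints on the order frequencies. Rounding the continuous relaxation to a feasible power-of-two policy is known to cost a factor of at most 1.0607 for one resource, and at most 1.4427 for any number of resources. We determine the exact worst-case factor for every $m$. For $m\ge2$ it is $1/(m(2^{1/m}-1))$, however many items share the resources. For $m=1$ it is $1.0468\ldots$, which raises Roundy's 94% guarantee to 95.5%. No class of nested stationary policies has a better guarantee against this relaxation. For one resource we also find the exact trade-off between cost and overtime for power-of-two policies.

## 1. INTRODUCTION

This paper concerns production/distribution systems in which orders compete for a few scarce resources, such as setup time on bottleneck machines. The system is an acyclic network on a set $N$ of $n$ items, with arc set $\mathcal A$. An arc $(j,l)$ means that item $j$ is consumed in making item $l$. Demand rates are constant, replenishment is instantaneous, and shortages are forbidden. Ordering a set $X$ of items together costs $K(X)$, where $K$ is nondecreasing and submodular and $K(\varnothing)=0$. The echelon holding cost coefficients $H_j\ge0$ are not all zero.

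A *stationary* policy orders item $j$ every $T_j$ time units. It is *nested* if $T_j/T_l$ is an integer for every arc $(j,l)$. A *power-of-two policy* is a nested policy of the form $T_j=2^{p_j}s$ with integer $p_j$. Throughout the paper the base period $s>0$ is a decision variable.

Each order of item $j$ uses $a_{ij}\ge0$ units of resource $i$, and each resource supplies one unit per unit time. The standard relaxation is

$$
\begin{aligned}
(P_m)\qquad Z_R=\inf_{T>0}\ & C(T)\equiv\max_{k\in\mathcal P}\sum_{j\in N}\Big(\frac{k_j}{T_j}+H_jT_j\Big)\\
\text{s.t. }\ & T_j\ge T_l\quad\text{for }(j,l)\in\mathcal A,\\
& \sum_{j\in N} a_{ij}/T_j\le1\quad\text{for } i=1,\dots,m,
\end{aligned}
$$

where $\mathcal P=\{k\ge0:\sum_{j\in X}k_j\le K(X)\text{ for all }X\subseteq N\}$. We call $\sum_j a_{ij}/T_j$ the *load* on resource $i$. A nested stationary policy has average cost at least $C(T)$. Equality holds when $K$ is linear, and it holds for all power-of-two policies (Federgruen et al. 1992).

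Three guarantees are known for rounding a solution of $(P_m)$ to a feasible power-of-two policy.

1. Without resource constraints, the cost grows by a factor of at most $1/(\sqrt2\ln2)\approx1.0201$ (Roundy 1985, 1986; Federgruen et al. 1992).
2. With one resource, the factor is at most $\sqrt{9/8}\approx1.0607$.
3. With any number of resources, it is at most $1/\ln2\approx1.4427$.

Roundy (1989) proved the last two for linear ordering costs. His single-resource model includes the relaxation used to choose frequencies in the economic lot scheduling problem. Teo and Bertsimas (2001) derived all three by randomized rounding, and extended the last two to submodular costs.

These bounds suggest that a second machine raises the possible loss from 6% to 44%, and that further machines add nothing. We ask how the loss actually depends on the number of resources. Define

$$
\eta(\gamma)=2\sqrt2-2\gamma+\sqrt2\,\ln\frac{2\gamma}{2\sqrt2-\gamma}\qquad(1\le\gamma\le\sqrt2),
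$$

$$
\rho_1=\frac1{\eta(1)},\qquad \rho_m=\frac1{m(2^{1/m}-1)}\quad(m\ge2).
$$

Our results are the following.

1. For every $m\ge1$, any feasible solution $T$ of $(P_m)$ can be rounded to a feasible power-of-two policy of cost at most $\rho_mC(T)$. The rounding takes $O(n\log n+mn)$ operations and $n$ evaluations of $K$.

2. For every $m\ge1$, the constant $\rho_m$ is best possible relative to $Z_R$. This remains true for linear costs on a star network, and when all nested stationary policies are allowed.

3. With one resource, suppose that overtime lets the load reach $\gamma\in[1,\sqrt2]$. The exact worst-case factor for power-of-two policies is then $1/\eta(\gamma)$. The effectiveness $\eta(\gamma)$ rises from 95.5% at $\gamma=1$ to the classical 98% at $\gamma=\sqrt2$.

| Resources $m$ | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Earlier bound | 1.0607 | 1.4427 | 1.4427 | 1.4427 | 1.4427 | 1.4427 |
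| Exact value $\rho_m$ | 1.0468 | 1.2071 | 1.2824 | 1.3213 | 1.3933 | 1.4427 |

The expression $n(2^{1/n}-1)$ is familiar from real-time scheduling. It is the utilization bound of Liu and Layland (1973) for $n$ tasks, and Han et al. (1996) obtained it by power-of-two rounding with a free base. Our example for $m\ge2$ is the geometric example from that literature. The new point is the upper bound: in the worst case, a resource shared by arbitrarily many items does no more harm than a bound on a single interval. This is false for $m=1$, where the formula would give 1, and that case needs a different argument.

For the resource-constrained joint replenishment problem, Segev (preprints) has obtained ratios below 1.44, and an approximation scheme when the number of resources is fixed. Those results use the fact that the intervals in that problem need not divide one another. They do not apply to nested policies on general networks, and we do not claim to improve on them.

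Our method builds on Roundy's use of a common rounding threshold followed by a rescaling. From Teo and Bertsimas (2001) we take the idea of bounding the expectation of each rounded interval and of its reciprocal, and the use of order preservation to handle submodular costs. The new ingredient is that both the base period and the distribution of the threshold are fitted to the resource data.

Section 2 develops the rounding scheme. Sections 3 and 4 treat several resources and one resource, respectively.

## 2. RANDOMIZED ROUNDING ALONG A CURVE

Fix a feasible solution $T$ of $(P_m)$. We assume that no resource row is zero, since a zero row can be replaced by any nonzero row that $T$ satisfies. We write $x_+=\max(x,0)$.

### 2.1. Curves and Loads

A *curve* is a nondecreasing function $f:(0,\infty)\to(0,\infty)$ with $f(2t)=2f(t)$. An *octave* is an interval with endpoints $x$ and $2x$. A *step curve* is a curve with finitely many values on each octave. Put

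$$
c(f)=\int_1^2\frac{dt}{f(t)},\qquad B(f)=\int_1^2\frac{f(t)}{t^2}\,dt .
$$

Either integral may be taken over any octave. The Cauchy–Schwarz inequality gives

$$
c(f)B(f)\ge(\ln2)^2. \tag{1}
$$

Curves $f$ and $\tilde f$ are *inverse* if the plane regions $\{(t,s):s>f(t)\}$ and $\{(t,s):t<\tilde f(s)\}$ agree up to a null set. In that case

$$
c(f)=B(\tilde f),\qquad B(f)=c(\tilde f). \tag{2}
$$

To see this, note that the common region and the measure $dt\,ds/s^2$ are invariant under $(t,s)\mapsto(2t,2s)$. The region therefore has the same measure in the strip $1\le t<2$ as in the strip $1\le s<2$. This is the first identity. The second follows in the same way from the complementary region and the measure $dt\,ds/t^2$.

For a threshold $t>0$, let $p_j(t)$ be the integer with $t/2\le 2^{-p_j(t)}T_j<t$. Let $R(t,s)$ be the policy with intervals $2^{p_j(t)}s$. The map from $T_j$ to the rounded interval is nondecreasing, so $R(t,s)$ is nested. Its load on resource $i$ is $g_i(t)/s$, where

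$$
g_i(t)=\sum_j a_{ij}2^{-p_j(t)} .
$$

Each $g_i$ is a left-continuous step curve, and so is $g=\max_i g_i$. Since $p_j=0$ on $(T_j,2T_j]$, integrating the $j$th term over that octave gives

$$
B(g_i)=\sum_j\frac{a_{ij}}{2T_j}\le\frac12 . \tag{3}
$$

### 2.2. The Rounding Algorithm

**ALGORITHM A** (for a given curve $S$).

1. Draw $Y$ from $[1,2)$ with density $1/(c(S)S(t))$.
2. Return $T^o=R(Y,S(Y))$.

The choice $S(t)=t/\sqrt2$ gives the randomized 98% algorithm of Teo and Bertsimas (2001).

**THEOREM 1.** *If $S\ge g/\gamma$, every outcome of Algorithm A is a power-of-two policy whose loads are at most $\gamma$. For every curve $S$ and item $j$,*

$$
E(T_j^o)=\frac{T_j}{c(S)},\qquad
E\Big(\frac1{T_j^o}\Big)=\frac1{c(S)}\int_{T_j}^{2T_j}\frac{dt}{S(t)^2}\ \le\ \frac{9\,c(S)}{8\,T_j}. \tag{4}
$$

*If $E(T_j^o)\le\rho T_j$ and $E(1/T_j^o)\le\rho/T_j$ for all $j$, then $E(C(T^o))\le\rho\,C(T)$.*

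**PROOF.** The loads are $g_i(Y)/S(Y)$, which proves the first claim.

Doubling $t$ changes neither the measure $dt/S(t)$ nor the policy $R(t,S(t))$. We may therefore draw $Y$ from $(T_j,2T_j]$. On this octave $T_j^o=S(Y)$, and the two identities in (4) follow.

With $\alpha=S(T_j)$ we have $\alpha\le T_j^o\le2\alpha$, so $T_j^o+2\alpha^2/T_j^o\le3\alpha$. Taking expectations and applying the arithmetic–geometric mean inequality gives Kantorovich's bound $E(T_j^o)E(1/T_j^o)\le9/8$. This is the inequality in (4).

Finally, number the items so that $T_1\le\dots\le T_n$. By Edmonds (1970), the vector $k_j=K(\{1,\dots,j\})-K(\{1,\dots,j-1\})\ge0$ attains the maximum defining $C$ for every vector of intervals sorted in this order. Both $T$ and $T^o$ are so sorted. The last claim follows by linearity of expectation. □

**DERANDOMIZATION.** As $t$ crosses an octave, each $p_j(t)$ changes once, so there are at most $n+1$ exponent vectors. For each of them the cost of $R(t,s)$ has the form $V/s+Ws$. The best base with loads at most $\gamma$ is $s=\max\{g(t)/\gamma,\sqrt{V/W}\}$. After sorting the breakpoints, we can update $V$, $W$ and the $g_i$ in $O(m)$ operations per breakpoint.

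The best candidate is thus found in $O(n\log n+mn)$ operations, and its cost is at most the expected cost of Algorithm A for every curve $S\ge g/\gamma$. This enumeration is of the kind used by Roundy. The curves constructed below are needed only for its analysis.

**REMARK 1.** The consumption of each resource may itself be a nondecreasing submodular function of the set ordered, vanishing on $\varnothing$, as with family setup times. Take $(a_{ij})_j$ to be its greedy vector for the order that sorts $T$. This vector gives the correct load for every $R(t,s)$, so all our upper bounds carry over.

## 3. TWO OR MORE RESOURCES

By Theorem 1, we need a lower bound on $c(\max_i g_i)$. We first bound the contribution of one resource on the part of the octave where it is the bottleneck. Write $\mu(J)=\int_J dt/t$.

**PROPOSITION 1.** *Let $f$ be a step curve with $B(f)\le1/2$, and let $J\subseteq[1,2)$ have $\mu(J)=\ln b$. Then*

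$$
\int_J\frac{dt}{f(t)}\ \ge\ b-1-\tfrac12\big(b-\tfrac32\big)_+^2 .
$$

**PROOF.** We first reduce to the case of an interval. Let $\psi(t)=t/f(t)$, so that $\psi(2t)=\psi(t)$. All jumps of $\psi$ are downward. By periodicity, $\psi$ therefore takes on $[1,2)$ every value strictly between its infimum and its supremum. On each step of $f$, the map $\psi$ is multiplication by a constant and so preserves $\mu$. Hence

$$
\mu\{t\in[1,2):v<\psi(t)<v'\}\ge\ln(v'/v)\quad\text{whenever }\inf\psi\le v\le v'\le\sup\psi .
$$

Let $\psi^*$ be the nondecreasing function on $(1,2)$ with the same distribution as $\psi$ under $\mu$. For $y<y'$, take $v=\psi^*(y)$ and $v'=\psi^*(y')$. The set where $v<\psi^*<v'$ lies inside $(y,y')$, so $v'/v\le y'/y$.

It follows that $f^*(y)=y/\psi^*(y)$ is nondecreasing. Since $\psi^*$ is nondecreasing, we also have $f^*(2-)\le2f^*(1+)$. Equality of the distributions gives

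$$
\int_1^2\frac{f^*(y)}{y^2}\,dy=B(f)\le\frac12,\qquad
\int_J\frac{dt}{f(t)}=\int_J\psi\,d\mu\ \ge\int_1^b\psi^*d\mu=\int_1^b\frac{dy}{f^*(y)} .
$$

Next we decompose $f^*$. For $1\le z<2$, let $f_z(y)$ equal $z/2$ for $y<z$ and $z$ for $y\ge z$. Let $\nu$ be the nonnegative measure that equals $2\,df^*(z)/z$ on $(1,2)$ and has mass $2f^*(1+)-f^*(2-)$ at $z=1$. Then $f^*=\int f_z\,d\nu(z)$ almost everywhere. Since $\int_1^2f_z(y)y^{-2}dy=1/2$ for every $z$, the total mass of $\nu$ is at most 1.

If $z>b$, then $\int_1^bf_z=z(b-1)/2\le b-1$. If $z=1+x\le b$, then

$$
\int_1^bf_z=b-1+x\big(b-\tfrac32\big)-\tfrac12x^2\ \le\ b-1+\tfrac12\big(b-\tfrac32\big)_+^2 .
$$

The last expression therefore bounds $\int_1^bf^*$ as well. The proposition follows from $1/f^*\ge2-f^*$. □

**ALGORITHM B.**

1. Compute $g=\max_ig_i$ and $c(g)$.
2. Run Algorithm A with $S=\rho_m\,c(g)\,g$.

**THEOREM 2.** *Let $m\ge2$, and let $T$ be feasible for $(P_m)$. Every outcome of Algorithm B is a feasible power-of-two policy, and*

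$$
E(T_j^o)=\rho_mT_j,\qquad E(1/T_j^o)\le\frac{9}{8\rho_mT_j}<\frac1{T_j}.
$$

*In particular, its expected cost is at most $\rho_mC(T)$.*

**PROOF.** We have $c(S)=1/\rho_m$ and $\rho_m\ge\rho_2>9/8$, so the estimates follow from Theorem 1. For feasibility we need $S\ge g$, that is, $c(g)\ge m(2^{1/m}-1)$.

Partition $[1,2)$ into sets $J_1,\dots,J_m$, possibly empty, with $g=g_i$ on $J_i$. Write $\mu(J_i)=\ln b_i$. Then $b_i\ge1$ and $\prod_i b_i=2$. Number the resources so that $b_1$ is largest. No other $b_i$ can exceed $3/2$, so (3) and Proposition 1 give

$$
c(g)\ge\sum_i b_i-m-\tfrac12\big(b_1-\tfrac32\big)_+^2 .
$$

If $b_1>3/2$, then $b_2\le2/b_1$ implies

$$
b_1+b_2-2\sqrt{b_1b_2}=\big(\sqrt{b_1}-\sqrt{b_2}\big)^2\ge\frac{(b_1-\sqrt2)^2}{b_1}\ge\tfrac12\big(b_1-\tfrac32\big)^2 .
$$

In all cases, therefore,

$$
c(g)\ge 2\sqrt{b_1b_2}+\sum_{i\ge3}b_i-m\ \ge\ m2^{1/m}-m,
$$

where the last step is the arithmetic–geometric mean inequality. □

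**THEOREM 3.** *For each $m\ge2$, there is an instance on a star with no ordering costs in which every feasible nested stationary policy costs at least $\rho_mZ_R$.*

**PROOF.** Let $\beta=2^{1/m}$. Take items $0,\dots,m-1$ with arcs $(j,0)$ for $j\ge1$, holding coefficients $H_j=\beta^{-j}$, and constraints $\beta^j/T_j\le1$. Then $Z_R=m$.

Consider a feasible nested policy, and let $l\le m-1$ be the largest index with $\beta^l\le T_0$. For $j\le l$ we have $T_j\ge T_0\ge\beta^l$. For $j>l$ we have $T_j\ge\beta^j>T_0$, and hence $T_j\ge2T_0\ge\beta^{l+m}$. The cost is at least

$$
\sum_{j\le l}\beta^{l-j}+\sum_{j>l}\beta^{l+m-j}=\sum_{i=0}^{m-1}\beta^i=\frac1{\beta-1}=m\rho_m .\qquad\square
$$

**REMARK 2.** Suppose that loads up to $\gamma$ are allowed, where $1\le\gamma\le(2\sqrt2/3)\rho_m$. Dividing $S$ by $\gamma$ gives the factor $\rho_m/\gamma$, by (4). The same example shows that this factor is exact.

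## 4. ONE RESOURCE: A 95.5% APPROXIMATION ALGORITHM

Now let $m=1$, and allow a load of at most $\gamma\in[1,\sqrt2]$. The original problem is the case $\gamma=1$. The estimate $9/8$ in Theorem 1 cannot give a factor below $\sqrt{9/8}$, so we must control $E(1/T_j^o)$ directly.

It is convenient to write the base as $s/\sqrt2$ and to choose the threshold as a function $\theta(s)$. The 98% algorithm takes $\theta(s)=s$, while capacity imposes a ceiling $\theta\le\tau$. Where the ceiling forces $\theta(s)<s$, the intervals become longer and orders are saved. We spend exactly this saving at slightly smaller values of $s$, by following the ceiling there as well. Elsewhere we keep $\theta(s)=s$.

**ALGORITHM C.**

1. Let $\tau(s)=\max\{t:\sqrt2\,g(t)\le\gamma s\}$ and $\displaystyle\Phi(s)=\int_s^\infty\frac{\tau(v)-v}{v^3}\,dv$.
2. If $\Phi\le0$ everywhere (Case (a)), let $U=(0,\infty)$. Otherwise (Case (b)), let $U=\{s:\Phi(v)>\Phi(s)\text{ for some }v>s\}$.
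3. Let $\theta(s)=\tau(s)$ for $s\in U$, and $\theta(s)=s$ for $s\notin U$.
4. Let $\sigma(t)=\inf\{s:\theta(s)\ge t\}$, and run Algorithm A with $S=\sigma/\sqrt2$.

**THEOREM 4.** *Let $T$ be feasible for $(P_1)$, and let $1\le\gamma\le\sqrt2$. Every outcome of Algorithm C is a power-of-two policy with load at most $\gamma$, and*

$$
E(T_j^o)\le\frac{T_j}{\eta(\gamma)},\qquad E(1/T_j^o)\le\frac1{\eta(\gamma)T_j}.
$$

*In particular, its expected cost is at most $C(T)/\eta(\gamma)$.*

### 4.1. Analysis of the Algorithm

Put

$$
Q=\frac{2\sqrt2}{\gamma}-1\in[1,\,2\sqrt2-1],\qquad \ell(x)=\ln x-\frac{2(x-1)}{x+1}.
$$

Substitution shows that $\eta(\gamma)=\sqrt2\,(\ln2-\ell(Q))$. We have

$$
\ell'(x)=\frac{(x-1)^2}{x(x+1)^2},\qquad \ell''(x)=\frac{(x-1)(1+4x-x^2)}{x^2(x+1)^3}.
$$

Thus $\ell(1)=0$, and on $[1,2]$ the function $\ell$ is convex with $0\le\ell'\le1/18$.

The function $\tau$ is a right-continuous step curve, inverse to $\sqrt2g/\gamma$. By (2) and (3),

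$$
c(\tau)\le\frac1{\sqrt2\gamma}=\frac{Q+1}4 . \tag{5}
$$

The first proposition is an application of Riesz's rising sun argument.

**PROPOSITION 2.** *The function $\theta$ is a curve with $\theta\le\tau$, and*

$$
\int_s^\infty\frac{\theta(v)-v}{v^3}\,dv\le0\quad\text{for all }s>0. \tag{6}
$$

*In Case (b), $U$ is open, $2U=U$, and finitely many components of $U$ meet any octave. Each component $(a,b)$ satisfies $0<a<b\le2a$ and $\int_a^b(\tau(v)-v)v^{-3}dv=0$.*

**PROOF.** Case (a) is immediate, so consider Case (b). The function $\Phi$ is continuous and $\Phi(2s)=\Phi(s)/2$. Hence $U$ is open and $2U=U$.

Choose $s_0$ with $\Phi(s_0)>0$. Since $\Phi$ tends to zero at infinity, it attains its maximum over $[s_0,\infty)$, and a maximizer lies outside $U$. By invariance under doubling, every component $(a,b)$ has $0<a<b\le2a$.

Let $s\in(a,b)$. Since $b\notin U$, the maximum of $\Phi$ over $[s,b]$ is also its maximum over $[s,\infty)$. It cannot be attained at a point of $U$, so $\Phi(s)<\Phi(b)$. Since $a\notin U$, we have $\Phi(a)\ge\Phi(b)$, and continuity gives $\Phi(a)=\Phi(b)$. This is the asserted integral identity. The left side of (6) is therefore $0$ for $s\notin U$, and is $\Phi(s)-\Phi(b)<0$ for $s\in(a,b)$.

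If $s\notin U$, the right derivative of $\Phi$ at $s$ is nonpositive, so $\tau(s)\ge s$. Thus $\theta\le\tau$, and $\tau\ge a$ on $(a,b)$. For $s\in(a,b)$, the inequality $\Phi(s)<\Phi(b)$ gives some $v\in(s,b)$ with $\tau(v)<v$. Hence $\tau(s)<b$.

So $\tau$ maps $(a,b)$ into $[a,b)$, and $\theta$ is nondecreasing. Different components carry different values of the step curve $\tau$, so only finitely many meet an octave. □

The next proposition treats one component, scaled to start at 1. The loss in $B(\theta)$ is largest when $\tau$ is constant on the component. A nonconstant $\tau$ may use less of the allowance (5), but then its loss is smaller too.

**PROPOSITION 3.** *Let $1<x\le2$ and $w=2x/(x+1)$. Let $f$ be a positive, nondecreasing, right-continuous step function on $[1,x)$ with $\int_1^x(f(s)-s)s^{-3}ds=0$. Then $f(1)\le w$, and there is $\Gamma\ge0$ such that*

$$
\int_1^x\frac{s-f(s)}{s^2}\,ds=\ell(x)-\Gamma,\qquad
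\int_1^x\frac{ds}{f(s)}\ge\frac{x-1}{w}-\frac92\,\Gamma .
$$

**PROOF.** The hypothesis says that $w$ is the mean of $f$ under the weight $s^{-3}$. Hence $f(1)\le w$. Set $\Gamma=\int_1^x(f(s)-w)s^{-2}ds$. The asserted identity holds because $\int_1^x(s-w)s^{-2}ds=\ell(x)$.

For $1<y<x$, the function

$$
e_y(s)=\mathbf 1[s\ge y]-\frac{x^2-y^2}{y^2(x^2-1)}
$$

has mean zero under the same weight. So $f-w$ is a nonnegative combination of such functions, with the jumps of $f$ as coefficients. Direct integration gives

$$
\int_1^x\frac{e_y(s)}{s^2}ds=\frac{(x-y)(y-1)}{y^2(x+1)}\ge0,\qquad
\int_1^xe_y(s)\,ds=\big((x+1)y+x\big)\int_1^x\frac{e_y(s)}{s^2}ds .
$$

Consequently $\Gamma\ge0$ and $\int_1^x(f-w)\le x(x+2)\Gamma$. Now integrate the inequality $1/f\ge1/w-(f-w)/w^2$, and use

$$
\frac{x(x+2)}{w^2}=\frac{x^2+4x+5+2/x}{4}\le\frac92\qquad(1\le x\le2).\qquad\square
$$

**PROPOSITION 4.** $B(\theta)\ge\ln2-\ell(Q)$.

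**PROOF.** *Case (a).* Here $\theta=\tau$, so (1) and (5) give $B(\theta)\ge4(\ln2)^2/(Q+1)$. The function $4(\ln2)^2/(x+1)+\ell(x)$ decreases on $[1,2]$, because its derivative is at most $-4(\ln2)^2/9+1/18<0$. At $x=2\sqrt2-1$ its value exceeds $0.679+0.017>\ln2$. Its value at $Q$ therefore exceeds $\ln 2$ as well.

*Case (b).* If $U$ is empty, then $B(\theta)=\ln2$. Otherwise, let $(a_1,b_1),\dots,(a_r,b_r)$ be the components, in increasing order, in an octave $[b_0,b_r]$ with $b_0=b_r/2$. Put

$$
x_k=\frac{b_k}{a_k},\qquad y_k=\frac{b_k}{b_{k-1}} .
$$

Then $1<x_k\le y_k\le2$ and $\prod_ky_k=2$.

Apply Proposition 3 to $\tau(a_ks)/a_k$ on $[1,x_k)$. Let $\Gamma_k$ be the resulting number, and let $\Gamma=\sum_k\Gamma_k$. Since $\theta(s)=s$ outside $U$,

$$
B(\theta)=\ln2-\sum_k\ell(x_k)+\Gamma. \tag{7}
$$

On $[b_{k-1},a_k]$ we have $\tau\le\tau(a_k)\le 2b_k/(x_k+1)$. Combining this with the inequality of Proposition 3 gives

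$$
4\int_{b_{k-1}}^{b_k}\frac{ds}{\tau(s)}\ \ge\ 2\Big(1-\frac1{y_k}\Big)(x_k+1)-18\Gamma_k\ \ge\ (x_k-1)+h(y_k)-18\Gamma_k, \tag{8}
$$

where $h(y)=y+1-2/y$. The second inequality holds because the difference between its two sides is $(2/y_k-1)(y_k-x_k)\ge0$.

For $y,y'\ge1$ with $yy'\le2$,

$$
h(y)+h(y')-h(yy')=(y-1)(y'-1)\Big(\frac2{yy'}-1\Big)\ge0 .
$$

Hence $\sum_kh(y_k)\ge h(2)=2$. Let $x=1+\sum_k(x_k-1)$, and note that $x\le\prod_kx_k\le2$. Summing (8) and using (5), we obtain $Q+1\ge x+1-18\Gamma$. Thus $\Gamma\ge(x-Q)_+/18$.

Since $\ell$ is convex on $[1,2]$ with $\ell(1)=0$ and $0\le\ell'\le1/18$,

$$
\sum_k\ell(x_k)\le\ell(x)\le\ell(Q)+\frac{(x-Q)_+}{18}\le\ell(Q)+\Gamma .
$$

Substituting in (7) completes the proof. □

**PROOF OF THEOREM 4.** If $\theta(s)\ge t$, then $\tau(s)\ge t$, so $\sqrt2g(t)\le\gamma s$. Hence $S\ge g/\gamma$, and the load is at most $\gamma$.

The curves $\sigma$ and $\theta$ are inverse. By (2) and Proposition 4,

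$$
c(S)=\sqrt2\,c(\sigma)=\sqrt2\,B(\theta)\ge\eta(\gamma).
$$

Fix $z>0$, and let $v=\sigma(z)$. The integrals of $\sigma^{-2}$ over successive octaves halve. Using this, then Fubini's theorem, and then (6), we get

$$
\begin{aligned}
\int_z^{2z}\frac{dt}{S(t)^2}=\int_z^\infty\frac{dt}{\sigma(t)^2}
&=2\int_v^\infty\frac{\theta(s)-z}{s^3}\,ds\\
&\le2\int_v^\infty\frac{s-z}{s^3}\,ds=\frac2v-\frac z{v^2}\le\frac1z .
\end{aligned}
$$

Take $z=T_j$ and apply Theorem 1. □

**REMARK 3.** If there are no ordering costs and $\gamma=1$, we may simply take $S=g$. By (1), (3) and (4), the factor is then at most $1/(2(\ln2)^2)\approx1.0407$. The worst instances for one resource must therefore have ordering costs, unlike those of Theorem 3.

### 4.2. Tightness of the Bound

**THEOREM 5.** *For every $\gamma\in[1,\sqrt2]$ and $\varepsilon>0$, there is a single-resource instance on a star, with linear ordering costs, in which every power-of-two policy with load at most $\gamma$ costs at least $Z_R/((1+\varepsilon)\eta(\gamma))$. For $\gamma=1$, the same holds for every feasible nested stationary policy.*

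**PROOF.** Let $q=2/Q\in(1,2]$ and $\lambda=1/q+q/4-1=(Q-1)^2/(2Q)$. The final product, item 0, has no ordering cost and has $H_0=\lambda$. It is the only user of the resource, and the constraint is $\gamma/T_0\le1$.

We first take a continuum of components $u\in[1,q]$, each with an arc to item 0. Per unit weight, component $u$ costs $u/T_u+T_u/(2u)$. The weights consist of a mass $1-q/2$ at $u=1$ and the density $1/u$ on $[1,q]$.

The relaxation is solved by $T_0=\gamma$ and $T_u=\sqrt2u\ge\gamma$, since these values minimize every term. Using $\gamma=2\sqrt2/(Q+1)$, we find

$$
Z_R=\lambda\gamma+\sqrt2\Big(1-\frac q2+\ln q\Big)=\sqrt2\,\big(\ln2-\ell(Q)\big)=\eta(\gamma).
$$

A policy with load at most $\gamma$ has $T_0=s\ge1$. Since $\sqrt2u\le2\sqrt2s$, the best power-of-two multiple of $s$ for component $u$ is $s$ if $u\le s$, and $2s$ otherwise. When $\gamma=1$ we have $\sqrt2u\le\sqrt2q<2s$, so this choice is also best among all integer multiples.

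For $1\le s\le q$, the least possible cost is therefore

$$
\begin{aligned}
F(s)&=\lambda s+\Big(1-\frac q2\Big)\Big(\frac1s+\frac s2\Big)+\int_1^s\Big(\frac us+\frac s{2u}\Big)\frac{du}u+\int_s^q\Big(\frac u{2s}+\frac su\Big)\frac{du}u\\
&=1+\Big(\lambda+1-\frac q4-\frac1q\Big)s=1 .
\end{aligned}
$$

For $s\ge q$, every component uses the interval $s$. Then $F(s)=V/s+Ws$ with $V=(1-q/2)+(q-1)=q/2$. Since $F(q)=1$, we have $W=1/(2q)$, and $F(s)=(q/s+s/q)/2\ge1$. Every policy under consideration thus costs at least 1.

To obtain a finite instance, move each $u$ by a factor of at most $1+\varepsilon$ to a point of a finite grid in $[1,q]$, and merge the weight at each grid point into one item. This leaves $Z_R$ unchanged, and it lowers $F(s)$ by a factor of at most $1+\varepsilon$. □

## 5. CONCLUDING REMARKS

With a variable base period and $m\ge1$ resource constraints, the worst-case ratio between the best nested stationary policy and the continuous relaxation is exactly $\rho_m$, and power-of-two policies attain it. The worst-case loss is 2.0% with no resource, 4.7% with one, and 20.7% with two. It approaches 44.3% only as the number of resources grows without bound. Once $T$ is given, the randomized roundings use only the resource data, and their guarantees hold item by item.

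Our lower bounds concern the relaxation $(P_m)$. They do not exclude better guarantees against a stronger lower bound, or for policies that are not both nested and stationary. For $m\ge2$, we have not determined the trade-off between cost and overtime beyond the range given in Remark 2.

## REFERENCES

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. R. Guy et al., eds. *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 69–87.

Federgruen, A., M. Queyranne, Y.-S. Zheng. 1992. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs. *Math. Oper. Res.* **17** 951–963.

Han, C.-C., K.-J. Lin, C.-J. Hou. 1996. Distance-constrained scheduling and its applications to real-time systems. *IEEE Trans. Comput.* **45** 814–826.

Liu, C. L., J. W. Layland. 1973. Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM* **20** 46–61.

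Roundy, R. O. 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Sci.* **31** 1416–1430.

——. 1986. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Math. Oper. Res.* **11** 699–727.

——. 1989. Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems. *Management Sci.* **35** 1433–1442.

Segev, D. Improved approximation guarantees for joint replenishment in continuous time. Preprint (cited from memory; not used in the proofs).

——. Resource-constrained joint replenishment via power-of-$m^{1/k}$ policies. Preprint (cited from memory; not used in the proofs).

Teo, C.-P., D. Bertsimas. 2001. Multistage lot sizing problems via randomized rounding. *Oper. Res.* **49** 599–608.
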